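# Largest populations with correlated $q$-Gaussian marginals for $q<1$

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the largest number $M_N$ of equivalent (exchangeable) units such that any $N$ of them obey the correlated $q$-Gaussian distribution of the maximum entropy method, with entropic index $0<q<1$ and correlation $s$. Let $d=N+2+2/(1-q)$. For $N\ge4$ and $s\ge0$ we find $M_N=\lfloor d\rfloor$, independently of $s$. In contrast, $M_2$ grows exponentially with $d$ for every fixed $0<s<1$. For large $d$ and all $s$ below an absolute constant $s_0>0$, we prove $\Theta-\Theta^{4/5}\le M_2\le\Theta$. Here $\Theta$ is given by Gegenbauer polynomials, and for integer $d$ it is the Lovász theta bound of a distance graph on the sphere. This determines the exponential growth rate for $0<s\le s_0$. For $s=t/\sqrt d$ and $d\to\infty$, it shows that $M_2$ passes through the orders $d,d^{3/2},d^2,\dots$, with transitions at the largest zeros of the Hermite polynomials.

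PACS number(s): 05.70.-a, 02.50.Cw, 02.30.Gp

## 1. Introduction

The maximum entropy method (MEM) for the Tsallis entropy [1] leads to $q$-Gaussian distributions. Hasegawa [2] applied it to $N$ equivalent units with escort mean $\mu$, variance $\sigma^2$ and correlation $s$. For $0<q<1$, put

$$\kappa=\frac1{1-q},\qquad d=N+2+2\kappa .$$

When each $x_i$ is measured from $\mu$ in units of $\sigma\sqrt{d-2}$, his distribution reads

$$p^{(N)}(x)\propto\left(1-x^{\top}\mathsf R_N^{-1}x\right)_+^{\kappa},\qquad (\mathsf R_N)_{ij}=\delta_{ij}+s(1-\delta_{ij}),\tag{1}$$

with $-1/(N-1)<s<1$.

In applications such as neuronal ensembles, the $N$ observed units are a sample from a larger population. It is noted in Ref. [2] that a negative correlation allows at most $1-1/s$ units. A positive correlation gives no such restriction. Indeed, for $1\le q<1+2/N$ and $s\ge0$, the MEM distribution is that of $V(\sqrt s\,Z_0+\sqrt{1-s}\,Z_i)$, with independent Gaussian $Z_i$ and a random scale $V$ (cf. Ref. [3]). It therefore fits into an infinite population. No such representation exists for $q<1$.

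We call an exchangeable probability law on $\mathbb R^M$, possibly singular, a *population of size $M$*. We define $M_N$ as the largest size of a population whose $N$-unit marginal is exactly $p^{(N)}$. Extension within elliptically contoured families is classical [4,5], and abstract criteria for exchangeable extension are known [6]. To our knowledge, the dependence of $M_N$ on the correlation has not been considered.

The aim of this paper is to find that dependence for $0<q<1$. Section 2 treats pairs and then samples of four or more units. Section 3 explains why they differ and compares the results with earlier work. Section 4 gives our conclusion. The proofs for $N=2$ are completed in appendices A–D.

## 2. Populations of correlated nonextensive units

### 2.1 The case of $N=2$

Here $d=4+2\kappa>6$, and $d\to\infty$ means $q\to1$. The density $p=p^{(2)}$ and its marginal $w$ are

$$p(x,y)=\frac{(d-2)(1-Q)_+^{\kappa}}{2\pi\sqrt{1-s^2}},\qquad Q(x,y)=x^2+\frac{(y-sx)^2}{1-s^2},\qquad w(x)=c_d(1-x^2)^{\kappa+1/2},$$

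with $c_d\sim\sqrt{d/2\pi}$. Given $x$, we have $y=sx+\sqrt{(1-s^2)(1-x^2)}\,U$, where $U$ has density proportional to $(1-u^2)^\kappa$ and variance $1/(d-1)$.

Let $P_m$ be the Gegenbauer polynomials orthonormal for $w$, with $P_m(1)>0$, and write $(f\otimes g)(x,y)=f(x)g(y)$. Gegenbauer's product formula [7] states that $E[P_m(y)\mid x]=\rho_mP_m(x)$, where $\rho_m=P_m(s)/P_m(1)$. Hence

$$K\equiv\frac{p}{w\otimes w}=\sum_{m\ge0}\rho_m\,P_m\otimes P_m .\tag{2}$$

The series converges locally uniformly in $(-1,1)^2$ by Eq. (A2).

**Population size**

A population with pair marginal $p$ satisfies

$$0\le E\Big[\Big(\sum_{i=1}^MP_m(x_i)\Big)^2\Big]=M+M(M-1)\rho_m .$$

Some $\rho_m$ is always negative, and $\rho_m\to0$ (appendix A). For all $0<q<1$ and $|s|<1$ we thus have

$$M_2\le\Theta\equiv1+\frac1{\max_m(-\rho_m)}<\infty .\tag{3}$$

Our main result is that this bound is nearly attained.

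**Theorem 1.** *There are absolute constants $s_0>0$ and $d_0$ such that, for $d\ge d_0$ and $-1<s\le s_0$,*

$$\Theta-\Theta^{4/5}\le M_2\le\Theta .\tag{4}$$

Let $\mathrm{He}_m$ be the monic Hermite polynomials for the standard Gaussian weight, and let $t_m$ be the largest zero of $\mathrm{He}_m$. Thus $t_1=0$, $t_2=1$ and $t_3=\sqrt3$. Define also

$$\gamma(s)=\tfrac12\phi(u_s)+\tfrac14\ln(1-s^2),$$

$$\phi(u)=(1+u)\ln(1+u)-u\ln u,\qquad u_s=\tfrac12\big[(1-s^2)^{-1/2}-1\big].$$

**Theorem 2.** *Let $d\to\infty$.*

*(a) If $s=t/\sqrt d$ with fixed $t\in(t_{m-1},t_m)$, $m\ge2$, then*

$$M_2\sim\frac{d^{m/2}}{|\mathrm{He}_m(t)|}.$$

*(b) For every fixed $0<s<1$,*

$$0<\liminf\frac{\ln M_2}{d}\le\limsup\frac{\ln M_2}{d}\le\gamma(s).$$

*If $0<s\le s_0$, the limit exists and equals $\gamma(s)$.*

For example, $M_2\sim d/(1-t^2)$ for $0<t<1$, and $M_2\sim d^{3/2}/(3t-t^3)$ for $1<t<\sqrt3$.

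**Construction of populations**

Let $\mathcal C_M$ be the cone of nonnegative multiples of pair marginals of populations of size $M$. It is closed under sums and integrals of finite total mass. It contains the *pair measure* $\sum_{i\ne j}\delta_{(x_i,x_j)}$ of every configuration of at least $M$ points, as is seen by sampling without replacement. Our task is to show that $p\in\mathcal C_M$.

We use a central interval $J=[-b,b]$, $0<b<1$. We write $\langle g\rangle=\int_Jgw$, and $\|\cdot\|$ for the supremum norm on $J$ or $J^2$. A symmetric kernel $F$ on $J^2$ is called *admissible* if $F\,(w\otimes w)1_{J^2}\in\mathcal C_M$. Three lemmas, proved in appendices B and C, supply the pieces.

**Lemma 1.** *Let $g\ge0$ be bounded on $J$, with $\langle g\rangle>0$. The following kernels are admissible:*

*(a) $(1+\mathcal E)\,g\otimes g$, if $\mathcal E$ is symmetric and $\|\mathcal E\|\le1/(5M)$;*

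*(b) $g\otimes g+Z$, if $Z$ is positive semidefinite of rank at most $r$ and $r\sup_xZ(x,x)\le\inf g^2$;*

*(c) $g\otimes g-\sum_I(g1_I\otimes g1_I)/(n_I+A)$, where $I$ runs over a partition of $J$ into $k$ intervals, $n_I=(M+k)\langle g1_I\rangle/\langle g\rangle$, and $A\ge1$.*

In the next two lemmas $s_1<1$ is fixed, and the positive constants depend only on $s_1$.

**Lemma 2.** *There are $c_1,C_1$ with the following property. If $0\le s\le s_1$ and $\varepsilon\equiv C_1M^2d\,b^{-2}e^{-c_1db^2}\le1/2$, then*

$$p-(1-\Delta)\,p\,1_{J^2}\in\mathcal C_M$$

*for a symmetric function $\Delta$ with $0\le\Delta\le\varepsilon$.*

**Lemma 3.** *There are $c_2,C_2$ with the following property. If $0<s\le s_1$ and $b^2\le c_2s$, there are functions $f_0,f_1,\dots\ge0$ on $J$ with*

$$\Big\|K^{-1}\sum_jf_j\otimes f_j-1\Big\|\le2\Big(\frac{C_2b^2}{s}\Big)^{c_2ds^2},\qquad f_0\otimes f_0\ge e^{-C_2dsb^2}K .$$

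By Lemma 2, it suffices to show that $(1-\Delta)K$ is admissible. Appendix D does this for $M=\lceil\Theta-\Theta^{4/5}\rceil$ and proves Theorem 1.

*Proof of Theorem 2.* Appendix A shows that $\Theta\sim d^{m/2}/|\mathrm{He}_m(t)|$ in case (a), and that $d^{-1}\ln\Theta\to\gamma(s)$ in case (b). By Eqs. (3) and (4), only the positivity of the lower limit remains.

Fix $s$, and fix $b$ with $b^2\le c_2s$ and $C_2b^2/s\le1/2$. Let $M=\lfloor e^{cd}\rfloor$ with $c=c(s)>0$ sufficiently small. For large $d$, Lemmas 2 and 3 give

$$(1-\Delta)K=(1+\mathcal E)\sum_jf_j\otimes f_j,\qquad\|\mathcal E\|\le1/(5M).$$

Each term is admissible by Lemma 1(a). ∎

### 2.2 The case of $N\ge4$

**Theorem 3.** *Let $M\ge N\ge4$. A population of size $M$ with marginal $p^{(N)}$ exists if and only if $\mathsf R_M$ is positive semidefinite and $r\equiv\operatorname{rank}\mathsf R_M\le d$. In particular, $M_N=\lfloor d\rfloor$ for $0\le s<1$. The condition is sufficient also for $N=2,3$.*

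*Proof.* Suppose that the condition holds. Choose $v_1,\dots,v_M\in\mathbb R^r$ with Gram matrix $\mathsf R_M$. Let $Y\in\mathbb R^r$ have density proportional to $(1-|y|^2)_+^{(d-r)/2-1}$, or be uniform on the unit sphere if $r=d$. Its $N$-dimensional projections have density proportional to $(1-|y|^2)_+^{\kappa}$. Hence $x_i=v_i\cdot Y$ is the required population. This is the classical elliptical extension [4].

Conversely, for $N\ge4$, Eq. (1) fixes all moments of the population up to order four:

$$E[x_ix_j]=\frac{R_{ij}}d,\qquad E[x_ix_jx_kx_l]=\frac{R_{ij}R_{kl}+R_{ik}R_{jl}+R_{il}R_{jk}}{d(d+2)},\tag{5}$$

where $R_{ij}$ are the entries of $\mathsf R_M$. Thus $\mathsf R_M$ is positive semidefinite. With its pseudoinverse $\mathsf R_M^+$, we obtain

$$0\le\operatorname{Var}(x^\top\mathsf R_M^+x)=\frac{r(r+2)}{d(d+2)}-\frac{r^2}{d^2}=\frac{2r(d-r)}{d^2(d+2)} .$$

Therefore $r\le d$. ∎

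## 3. Discussion

### 3.1 Marginals of two, three and four units

The correlation coefficient of $x_1^2$ and $x_2^2$ is

$$\rho_2=\frac{ds^2-1}{d-1}.$$

It is negative at $s=0$, and this limits an uncorrelated population to $d$ units. A correlation $s>d^{-1/2}$ reverses its sign. The obstruction then moves to degree three, and to higher degrees as $s$ increases. This is the origin of the steps in Theorem 2(a).

Four units allow the common fluctuation to be subtracted. By Eq. (5), the covariance of $(x_1-x_2)^2$ and $(x_3-x_4)^2$ is negative for every $s<1$, so no correlation can remove the obstruction. Equation (5) holds whenever the four-unit marginal is elliptically contoured with pair marginal $p$. For $s\ge0$, a population with pair marginal $p$ and more than $d$ units therefore has a non-elliptical four-unit marginal.

Integrating out a unit leaves $d$ and $s$ unchanged. For $s\ge0$ we thus have $\lfloor d\rfloor\le M_3\le\Theta$, with $\Theta$ evaluated at $d=5+2\kappa$.

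### 3.2 Comparison with related studies

Exchangeability has been used to obtain $q$-Gaussians as limit laws [3,8]. Here the $q$-Gaussian is instead prescribed as an exact marginal. Konstantopoulos and Yuan [6] characterize finite extendibility by the norm of a functional, which is a supremum over all bounded test functions. The closest quantitative work known to us is that of Liggett, Steif and Tóth [9]. They obtained sharp asymptotics for extensions of the antiferromagnetic Curie–Weiss model, whose units are binary. For Eq. (1) with $s\ge0$, the elliptical construction [4] gives only $\lfloor d\rfloor$ units, which Theorem 2 improves exponentially for pairs with fixed $s>0$.

The variance argument behind Eq. (3) is standard, and the number $\Theta$ is known in another setting. For integer $d$, Bachoc, Nebe, de Oliveira Filho and Vallentin [10] derived it from the Lovász theta function. It is their lower bound for the measurable chromatic number of the sphere $S^{d-1}$, with points joined at inner product $s$. The minimum of $\rho_m$ over $m$ is studied further in Ref. [11], and $\phi(u_s)$ is the exponent of Kabatiansky and Levenshtein [12]. Our contribution is the construction of populations that nearly reach $\Theta$.

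Theorem 1 resembles the conjecture of Torquato and Stillinger [13] that the standard nonnegativity conditions suffice to realize a pair correlation in high dimensions, though it does not imply that conjecture. Appendices C and D adapt two ideas from the theory of completely positive matrices: diagonal dominance [14], and stability of a factorization that has one strictly positive factor [15].

## 4. Conclusion

We have studied how many equivalent units can share the correlated MEM distribution for $0<q<1$. We have shown that

(i) for samples of four or more units and $s\ge0$, the largest population is $\lfloor N+2+2/(1-q)\rfloor$;

(ii) for pairs with any fixed $0<s<1$, it is finite but exponentially large in $1/(1-q)$ as $q\to1$; and

(iii) for pairs with $s\le s_0$ and $q$ close to 1, it equals $\Theta$ up to an error of at most $\Theta^{4/5}$.

We have not evaluated $s_0$. The exact growth rate for $s>s_0$ and the order of $M_3$ for $s>0$ remain open.

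## Appendix A: Estimates for Gegenbauer polynomials

We use the standard formulas [7] $xP_m=a_{m+1}P_{m+1}+a_mP_{m-1}$ and $h_m\equiv P_m(1)^2$, with

$$a_m^2=\frac{m(m+d-3)}{(2m+d-2)(2m+d-4)},\qquad h_m=\frac{2m+d-2}{d-2}\binom{m+d-3}{m}.\tag{A1}$$

Both sequences increase, $a_m\to1/2$, and $a_m^2\le m/d$.

Erdélyi, Magnus and Nevai [16] proved that the polynomials $\hat p_m$ orthonormal for $(1-x^2)^\alpha$, $\alpha\ge0$, satisfy $(1-x^2)^{\alpha+1/2}\hat p_m^2\le2e(2+\sqrt2\,\alpha)/\pi$. Hence, for all $m$,

$$P_m(x)^2\le C\sqrt d\,(1-x^2)^{-d/2}.\tag{A2}$$

In particular $\rho_m\to0$. If $s<0$, then $\rho_1=s$ is negative. In the rest of this appendix $s\ge0$.

**Bounds on $\Theta$**

The largest zero $\xi_m$ of $P_m$ is the top eigenvalue of the Jacobi matrix with off-diagonal entries $a_1,\dots,a_{m-1}$. Its row sums and its last $j\times j$ block give

$$2a_{m-j+1}\cos\frac{\pi}{j+1}\le\xi_m\le2a_m\qquad(2\le j\le m).\tag{A3}$$

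Let $m_*\ge2$ be the first $m$ with $\xi_m>s$. By interlacing, $\rho_m\ge0$ for $m<m_*$, and $\rho_{m_*}<0$. The recurrence

$$(m+d-2)\rho_{m+1}=(2m+d-2)s\rho_m-m\rho_{m-1}$$

at $m=m_*$ gives $\rho_{m_*-1}\le d/(\Theta-1)$. The Christoffel–Darboux formula then yields

$$(1-s)\sum_{j<m_*}h_j\rho_j=a_{m_*}\sqrt{h_{m_*}h_{m_*-1}}\,(\rho_{m_*-1}-\rho_{m_*})\le\frac{d\,h_{m_*}}{\Theta-1}.$$

Combining this with Eq. (A2), we obtain for every $j<m_*$

$$\frac{(1-s)\sqrt{h_j}\,P_j(s)}{d\,h_{m_*}}\le\frac1{\Theta-1}\le\frac{Cd^{1/4}(1-s^2)^{-d/4}}{\sqrt{h_{m_*}}}.\tag{A4}$$

**The case of $s=t/\sqrt d$**

The recurrence gives $d^{j/2}\rho_j\to\mathrm{He}_j(t)$ for each $j$. If $t_{m-1}<t<t_m$, this limit is positive for $j<m$ and negative for $j=m$. By Eq. (A2), $\sup_{j>m}|\rho_j|=O(d^{1/4}h_{m+1}^{-1/2})=o(d^{-m/2})$. Hence $\Theta\sim d^{m/2}/|\mathrm{He}_m(t)|$.

**The case of fixed $s>0$**

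If $m/d\to u$, then $2a_m\to\xi(u)\equiv2\sqrt{u(1+u)}/(1+2u)$ and $d^{-1}\ln h_m\to\phi(u)$. Since $\xi(u_s)=s$, Eq. (A3) gives $m_*/d\to u_s$.

Let $j$ be the last index with $2a_j\le s$. Then $j<m_*$ and $j/d\to u_s$. The ratios $y_m=a_mP_m(s)/P_{m-1}(s)$ obey $y_1=s$ and $y_{m+1}=s-a_m^2/y_m$. By induction, $2y_m\ge s+\sqrt{s^2-4a_m^2}$ for $m\le j$. Therefore

$$\liminf\frac{\ln P_j(s)}d\ge\int_0^{u_s}\operatorname{arcosh}\frac{s}{\xi(u)}\,du=-\tfrac14\ln(1-s^2).$$

The last equality holds because both sides vanish at $s=0$, and the derivative of the integral is

$$\int_0^s\frac{\xi\,d\xi}{2\sqrt{s^2-\xi^2}\,(1-\xi^2)^{3/2}}=\frac{s}{2(1-s^2)}.$$

Equation (A4) now gives $d^{-1}\ln\Theta\to\gamma(s)$.

**The case of $s\to0$**

Consider any sequence with $d\to\infty$ and $0\le s\to0$. The estimates below hold far enough along it. Put

$$\tau=\max(s,d^{-1/2}),\qquad n=d\tau^2,\qquad L=n\ln(1/\tau).$$

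Then $n=o(L)$, $L=o(d)$ and $\ln d=\ln n+2\ln(1/\tau)\le2L$.

For $m=o(d)$ we have $a_m^2\sim m/d$, so Eq. (A3) gives $n/4\le m_*\le4n$. For $m$ of order $n$, $\ln h_m=2m\ln(1/\tau)+O(n)$. By Eq. (A4) with $j=0$, $\ln\Theta$ lies between $(m_*-\frac12)\ln(1/\tau)-o(L)$ and $10L+o(L)$. Thus

$$L/6\le\ln\Theta\le11L .\tag{A5}$$

Fix $B\ge100$, and set $b^2=BL/d$ and $m_1=\lceil2Bn\rceil=o(L)$. We claim that, uniformly in $m,m'\le m_1$,

$$\|P_m\|\le\Theta^{o(1)},\qquad|\langle P_mP_{m'}\rangle-\delta_{mm'}|\le\Theta^{-2},\qquad\Big\|K-\sum_{m\le m_1}\rho_mP_m\otimes P_m\Big\|\le\Theta^{-2}.\tag{A6}$$

The zeros of $P_m$ have modulus at most $2\sqrt{m/d}$. Its leading coefficient is $(a_1\cdots a_m)^{-1}$, and $a_i^2\ge i/(2d)$ for $i\le m_1$. For each fixed $\eta>0$ it follows that

$$P_m(x)^2\le\frac{(4dx^2+16m)^m}{m!}\le C_\eta^{\,m}e^{\eta dx^2}.$$

This proves the first claim. It also gives $\int_{|x|>b}P_m^2w\le e^{-BL/3+o(L)}$, which proves the second.

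For the third, note that $s\le b$. Equation (A2) then bounds the $m$th term of Eq. (2) on $J^2$ by $e^{BL}h_m^{-1/2}$. Moreover, for $i\ge1$,

$$\frac{h_{m_1+i}}{h_{m_1+i-1}}\ge1+\frac{d-3}{m_1+i}\ge1+\frac3i .$$

Hence $\sum_{m>m_1}h_m^{-1/2}\le Ch_{m_1}^{-1/2}\le e^{-2BL+o(L)}$, as required.

## Appendix B: Elementary populations and removal of the tails

**Proof of Lemma 1**

(a) Normalize the measure in question to a probability $\Pi$, and normalize $gw$ to a probability $\nu$. Then $a\,\nu\otimes\nu\le\Pi\le a\lambda\,\nu\otimes\nu$ for some $a\le1$, where $\lambda=(5M+1)/(5M-1)$. The marginal $\Pi_1$ is at most $a\lambda\nu$, so

$$\Pi\ge\lambda^{-2}\,\Pi_1\otimes\Pi_1\ge(1-1/M)\,\Pi_1\otimes\Pi_1 .$$

Let $M'\in\{M,M+1\}$ be even. Then $(M'-1)\Pi-(M'-2)\Pi_1\otimes\Pi_1$ is a probability with marginal $\Pi_1$. Draw $M'/2$ independent pairs from it and shuffle the units. The pair marginal is $\Pi$.

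(b) Write $Z=\sum_{l=1}^rz_l\otimes z_l$. The kernel is the average of $f\otimes f$ over the $2r$ nonnegative functions $f=g\pm\sqrt r\,z_l$.

(c) Choose independent integers $N_I\in\{\lfloor n_I\rfloor,\lfloor n_I\rfloor+1\}$ with means $n_I$. Place $N_I$ independent points in $I$ with density proportional to $gw$. There are at least $M$ points in total.

Up to a constant, the mean pair measure has kernel $g\otimes g$, multiplied on each $I\times I$ by $E[N_I(N_I-1)]/n_I^2$. This factor vanishes for $n_I\le1$. For $n_I\ge1$ it is at most

$$1-\frac{n_I-1/4}{n_I^2}\le1-\frac1{n_I+1}.$$

Adding nonnegative multiples of $g1_I\otimes g1_I$ gives the claim. ∎

**Proof of Lemma 2**

We reproduce $p$ from the outside inward, using configurations whose unwanted pairs lie nearer the center.

*Geometry.* Fix a small $\eta<1-s_1$. Split the complement of $J^2$ into

$$T=\{|x|>b,\ |y-sx|\le\eta|x|\},$$

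its mirror image $T'$, which is disjoint from $T$, and the remainder $S$. Define $V=x^2$ on $T$, $V=y^2$ on $T'$ and $V=Q$ on $S$. Then $b^2<V\le Q$.

Put $\omega=s/(1+s)$. There are $\beta<1$ and $\eta'>0$, depending only on $s_1$, such that:

1. If $(x,y),(x,y')\in T$, then $Q(y,y')\le\beta x^2$.
2. If $(x,y)\in S$ and $z,z'$ lie within $\eta'b$ of $\omega(x+y)$, then $Q(x,z)$, $Q(y,z)$ and $Q(z,z')$ are at most $\beta Q(x,y)$.

The first statement follows from $Q(sx,sx)\le sx^2$ when $\eta$ is small. For the second, note that $Q\ge(1+\eta^2)\max(x^2,y^2)$ on $S$. At $z=\omega(x+y)$ we have

$$Q(x,z)=(1-\omega^2)x^2+\omega^2Q(x,y),\qquad Q(z,z)\le4\omega^2Q(x,y),$$

and the corresponding identity for $Q(y,z)$. Since $2\omega\le2s_1/(1+s_1)<1$ and $Q(x,y)>b^2$, a small $\eta'$ suffices.

*One shell.* Let $\tilde p$ be symmetric with $p/2\le\tilde p\le p$ on the shell $\{\beta^{l+1}<V\le\beta^l\}$. We integrate the mean pair measures of two kinds of configuration.

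- For $b<|x|<1$ with $\beta^{l+1}<x^2\le\beta^l$, let $r(x)=\int\tilde p\,1_T\,dy$. Put one unit at $x$, and draw the other $M-1$ independently from $\tilde p\,1_T/r(x)$. Use the weight $r(x)\,dx/(M-1)$.
- For $(x,y)\in S$ in the shell, put two units at $x$ and $y$. Draw the other $M-2$ independently and uniformly within $\eta'b$ of $\omega(x+y)$. Use the weight $\frac12\tilde p\,dx\,dy$.

The result lies in $\mathcal C_M$. It equals $\tilde p$ on the shell plus a nonnegative symmetric surplus. By statements 1 and 2, the surplus is supported in $\{Q\le\beta^{l+1}\}$, hence in $J^2$ and the later shells.

*Size of the surplus.* We use $(1-V)/(1-\beta V)\le e^{-(1-\beta)b^2}$ for $b^2<V\le1$. If $C_1$ is large, the hypothesis forces $db^2$ to be large. Chebyshev's inequality then gives $r(x)\ge w(x)/4$.

A configuration of the first kind contributes at $(y,y')$, per unit of $x$, at most

$$\frac{4M\,p(x,y)\,p(x,y')}{w(x)}\le CM\sqrt d\,\Big(\frac{1-x^2}{1-\beta x^2}\Big)^{\kappa-1/2}p(y,y').$$

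For the second kind there are at most $M^2$ surplus pairs, and each uniform variable has density $1/(2\eta'b)$. Also, $p(x,y)$ is at most $e^{-\kappa(1-\beta)b^2}$ times the value of $p$ at any surplus pair.

All source variables lie in $[-1,1]$, and each source belongs to only one shell. The total surplus from any collection of shells is therefore at most $\varepsilon p$, for suitable $c_1$ and $C_1$.

*Induction.* Treat the finitely many shells in the order $l=0,1,\dots$. On each, take $\tilde p$ to be $p$ minus the surplus accumulated so far. Since $\varepsilon\le1/2$, the condition $p/2\le\tilde p\le p$ persists. The total equals $p$ outside $J^2$. Inside $J^2$ it equals $\Delta p$ with $0\le\Delta\le\varepsilon$. ∎

## Appendix C: Approximation by mixtures of independent units

We prove Lemma 3. Choose a small $r=r(s_1)>0$, and then $c_2$ sufficiently small. Put

$$\alpha=r^2s\le\tfrac12,\qquad u=\frac{x+b}r,\qquad v=\frac{y+b}r .$$

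On $J^2$ we have $0\le u,v\le\sqrt{\alpha/2}$. The function

$$\Phi(u,v)=\ln[1-Q(ru-b,rv-b)]=\sum_{j,k\ge0}\Phi_{jk}u^jv^k$$

is holomorphic and bounded by 1 for $|u|,|v|\le4$. Furthermore,

$$\partial_u\Phi(0,v)=\frac{2r\,[srv+(1-s)b]}{(1-s^2)\,[1-Q(-b,rv-b)]},$$

whose modulus is at most $\sqrt\alpha$ for $|v|\le4$. Cauchy's estimates, and differentiation at $v=0$, give

$$|\Phi_{jk}|\le4^{-j-k},\qquad|\Phi_{1k}|\le\sqrt\alpha\,4^{-k},\qquad\tfrac32\alpha\le\Phi_{11}\le C\alpha .\tag{C1}$$

Let $\Psi=\sum_{j,k\ge1}\Phi_{jk}u^jv^k$. Collecting the one-variable factors, we write $K=(f_0\otimes f_0)e^{\kappa\Psi}$ with $f_0>0$. Since $|\Psi|\le Csb^2$ on $J^2$, the asserted bound on $f_0$ holds.

Set $\chi_1=\sqrt\alpha\,u$ and $\chi_j=u^j$ for $j\ge2$, so that $\chi_1\ge\chi_2\ge\dots\ge0$ on $J$. By Eq. (C1), the kernel

$$\Gamma=\Psi-\chi_1\otimes\chi_1+\sum_{j\ge2}\chi_j\otimes\chi_j$$

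has a diagonally dominant matrix with positive diagonal in the basis $\chi_j$. It is therefore a nonnegative combination of kernels $f\otimes f$ with $f=\chi_j$ or $f=\chi_j\pm\chi_k$, $j<k$. All these functions are nonnegative. Expanding the exponential shows that $e^{\kappa\Gamma}$ is 1 plus a countable sum of kernels $f\otimes f$ with $f\ge0$.

We now have $K=(f_0\otimes f_0)\,e^{\kappa\Gamma}F(uv)$, where

$$F(z)=\exp\Big[\kappa\Big(\alpha z-\frac{z^2}{1-z}\Big)\Big]=\sum_mF_mz^m,\qquad mF_m=\kappa\Big(\alpha F_{m-1}-\sum_{j=2}^mjF_{m-j}\Big).$$

Put $m_0=\kappa\alpha^2/16$. We claim that $F_m\ge\kappa\alpha F_{m-1}/(2m)>0$ for $1\le m\le m_0$. If this holds below $m$, then $F_{m-j}\le(\alpha/8)^{j-1}F_{m-1}$. The claim at $m$ follows from $\sum_{j\ge2}j(\alpha/8)^{j-1}\le\alpha/2$.

Truncating $F$ to $m\le m_0$ thus gives a kernel $\sum_jf_j\otimes f_j$ with $f_j\ge0$ and first term $f_0\otimes f_0$. On $|z|=\alpha$ we have $|F|\le e^{48m_0}$, while $F\ge1$ on $[0,\alpha/2]$. The relative truncation error is therefore at most

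$$2e^{48m_0}(uv/\alpha)^{m_0}\le2(C_2b^2/s)^{m_0}.$$

For small $c_2$ we have $C_2b^2/s\le1$ and $m_0\ge c_2ds^2$. This proves the lemma. ∎

## Appendix D: Proof of Theorem 1

Suppose first that $s<0$. One of $\rho_1,\rho_2$ is at most $-1/d$, so $\Theta\le\min(1-1/s,\,d+1)$. Theorem 3 gives $M_2\ge\lfloor\min(1-1/s,\,d)\rfloor$. If $1-1/s\le d$, then $M_2>\Theta-1$. Otherwise $M_2>\Theta-2$ and $\Theta\ge6$. Equation (4) holds in both cases.

For $s\ge0$ it suffices to prove Eq. (4) far enough along every sequence with $d\to\infty$ and $s\to0$. Indeed, if no $s_0,d_0$ existed, there would be such a sequence of counterexamples.

We use the notation of Eqs. (A5) and (A6), with $B=\max(100,50/c_1)$, where $c_1$ corresponds to $s_1=1/2$. Put $M=\lceil\Theta-\Theta^{4/5}\rceil$. Lemma 2 then gives $\|\Delta\|\le\Theta^{-2}$. Writing $a^\pm=\max(\pm a,0)$, define

$$K_\pm=\sum_{m\le m_1}\rho_m^\pm\,P_m\otimes P_m .$$

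By Eq. (A6), $\|K_+\|\le\Theta^{o(1)}$ and $\|K_-\|\le\Theta^{-1+o(1)}$. We shall realize $K_+$ by independent sampling and $-K_-$ by the stratified sampling of Lemma 1(c).

**Approximate factorization of $K_+$**

There are a constant $c>0$ and functions $f_j\ge0$ such that

$$\Big\|\sum_jf_j\otimes f_j-K_+\Big\|\le\delta\equiv\Theta^{-c},\qquad\inf f_0\ge\Theta^{-o(1)}.\tag{D1}$$

For $s\ge d^{-1/2}$ this follows from Lemma 3. In that case $b^2/s=Bs\ln(1/s)$, so its error is at most $e^{-c_2L/2}$. Also $dsb^2=o(L)$, and $K(x,x)\ge K(0,0)e^{-Cdb^4}\ge e^{-o(L)}$ on $J$.

For $s<d^{-1/2}$ we have $L=\frac12\ln d$, and Eq. (A2) gives $|\rho_m|\le Cd^{-1/4}$ for $m\ge1$. We may then take $f_0=1$ and all other $f_j=0$.

**Exact factorization of $K_+$**

We next find polynomials $g_j$ of degree at most $m_1$ with

$$K_+=\sum_jg_j\otimes g_j,\qquad g_j\ge0\ \text{on }J,\qquad\inf g_0\ge\Theta^{-o(1)}.\tag{D2}$$

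Let $x_i$ be the midpoints of $l=\lceil\delta^{-1/4}\rceil$ equal subintervals of $J$. Put $\mathbf f=(f_j)_j$ and $\mathbf k=(\sqrt{\rho_m^+}P_m)_{m\le m_1}$. By Eq. (D1), the Gram matrices of the vectors $\mathbf f(x_i)$ and $\mathbf k(x_i)$ differ by at most $l\delta$ in operator norm. Their square roots hence differ by at most $\sqrt{l\delta}$. Each family is isometric to the columns of its square root, so there is a linear isometry $W:\mathbb R^{m_1+1}\to\ell^2$ with

$$|W\mathbf k(x_i)-\mathbf f(x_i)|^2\le l\delta\quad\text{for all }i.$$

The components $\tilde g_j$ of $W\mathbf k$ are polynomials with $\sum_j\tilde g_j\otimes\tilde g_j=K_+$ and $\sum_j\|\tilde g_j\|^2\le(m_1+1)\|K_+\|$. Markov's inequality $\|g'\|\le m_1^2\|g\|/b$ carries the estimate from the points $x_i$ to all of $J$. Since $f_j\ge0$, we get

$$\sum_j\|\tilde g_j^-\|^2\le2l^2\delta+l^{-2}\Theta^{o(1)}\le\delta^{1/2}\Theta^{o(1)},\qquad\lambda\equiv\inf\tilde g_0\ge\Theta^{-o(1)}.$$

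For $j\ge1$ put $\theta_j=2\|\tilde g_j^-\|/\lambda$. Let $a=(1-\sum\theta_j^2)^{1/2}$ and $Y=\sum\theta_j\tilde g_j$. Then $a\to1$ and $\|Y\|=o(\lambda)$. The map

$$g_0=a\tilde g_0-Y,\qquad g_j=\tilde g_j+\theta_j\Big(\tilde g_0-\frac Y{1+a}\Big)$$

is a rotation of $\ell^2$, so it preserves $\sum_j\tilde g_j\otimes\tilde g_j$. It gives $g_0\ge\lambda/2$ and $g_j\ge-\|\tilde g_j^-\|+\theta_j\lambda/2=0$. This proves Eq. (D2). We discard the $g_j$ that vanish identically.

**The negative part**

Set

$$k=\lceil\Theta^{1/4}\rceil,\qquad A=\Theta^{1/2},\qquad\epsilon=\tfrac12\Theta^{-1/5}.$$

Divide $J$ into $k$ equal intervals $I$ with midpoints $x_I$. By Lemma 1(c), $K_+-H$ is admissible, where

$$H=\sum_{j,I}\frac{g_j1_I\otimes g_j1_I}{n_{jI}+A},\qquad n_{jI}=(M+k)\frac{\langle g_j1_I\rangle}{\langle g_j\rangle}.$$

Define

$$\bar g=\sum_j\langle g_j\rangle g_j,\qquad D_I=\sum_j\langle g_j\rangle^2(n_{jI}+A)=(M+k)\langle\bar g1_I\rangle+A\langle\bar g\rangle .$$

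Since $\bar g=\sum_{m\le m_1}\rho_m^+\langle P_m\rangle P_m$, Eq. (A6) gives $\|\bar g-1\|\le\Theta^{-2+o(1)}$. In the positive semidefinite order $\succeq$, the Cauchy–Schwarz inequality in $j$ gives

$$H\succeq\sum_I\frac{\bar g1_I\otimes\bar g1_I}{D_I}.\tag{D3}$$

For $m\le m_1$, let $\tilde P_m=\bar g\sum_IP_m(x_I)1_I$, and put $\tilde K_-=\sum_{m\le m_1}\rho_m^-\tilde P_m\otimes\tilde P_m$. Markov's inequality and Eq. (A6) give $\|\tilde P_m-P_m\|\le\Theta^{-1/4+o(1)}$. Consequently

$$\|\tilde K_--K_-\|\le\Theta^{-5/4+o(1)},$$

$$G_{mm'}\equiv\sum_ID_IP_m(x_I)P_{m'}(x_I)=M\delta_{mm'}+O(\Theta^{3/4+o(1)}).$$

The matrix $G$ has $\Theta^{o(1)}$ rows, so

$$\|G\|_{\rm op}\le M+\Theta^{3/4+o(1)}\le(1-\epsilon)(\Theta-1).$$

This norm is the squared norm of the matrix $(\sqrt{D_I}\,P_m(x_I))_{m,I}$. Using $\rho_m^-\le1/(\Theta-1)$ and Eq. (D3), we conclude that

$$\tilde K_-\preceq\frac{\|G\|_{\rm op}}{\Theta-1}\sum_I\frac{\bar g1_I\otimes\bar g1_I}{D_I}\preceq(1-\epsilon)H .$$

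**Assembly**

The kernel $Z=(1-\epsilon)H-\tilde K_-$ is thus positive semidefinite. It is built from piecewise polynomials of degree at most $m_1$, so its rank is at most $k(m_1+1)$. Also $Z(x,x)\le K_+(x,x)/A$. The product of its rank and its largest diagonal value is therefore at most $\Theta^{-1/4+o(1)}$.

The remainder $\mathcal E=(1-\Delta)K-K_++\tilde K_-$ satisfies $\|\mathcal E\|\le\Theta^{-5/4+o(1)}$. We have the identity

$$(1-\Delta)K=(1-\epsilon)(K_+-H)+\Big[\frac\epsilon2g_0\otimes g_0+Z\Big]+\Big[\frac\epsilon2g_0\otimes g_0+\mathcal E\Big]+\epsilon\sum_{j\ge1}g_j\otimes g_j .$$

The first and last terms are admissible. Since $\epsilon\inf g_0^2\ge\Theta^{-1/5-o(1)}$, the second is admissible by Lemma 1(b). In the third, the relative size of $\mathcal E$ is at most $\Theta^{-21/20+o(1)}\le1/(5M)$, so Lemma 1(a) applies.

Hence $(1-\Delta)K$ is admissible, and Lemma 2 gives $p\in\mathcal C_M$. ∎
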